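\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Force}{\mathit{Force}}
\newcommand{\Good}{\mathit{Good}}
\newcommand{\Live}{\mathit{Live}}
\newcommand{\Safe}{\mathit{Safe}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ent}{\mathsf{H}}

\title{Breaking the $2^n$ Barrier for Rabin Games on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rabin games are a basic model in automata theory and reactive synthesis. Di Stasio and Vardi recently showed that Rabin's recursive algorithm, once memoized, solves games with $n$ states and arbitrary action alphabets in time $2^{O(n)}$ times a polynomial in the input size. For turn-based game graphs, dynamic programming over subgames gives the exponential factor $2^n$. We improve both bounds. First, for arbitrary alphabets we reduce the exponential factor to $2^n$. This base is optimal for deterministic algorithms that access the winning condition through a natural oracle. Second, we show that Rabin games with $k$ pairs on arbitrary turn-based graphs with $n$ vertices can be solved deterministically in time $O((2-\varepsilon)^n k)$, for a very small absolute constant $\varepsilon>0$. The total time stays exponentially below $2^n$ whenever $k\le c^n$ for a constant $c<2$. The main new tool is an entropy bound on the number of minimal dominions in subgames where the opponent has few vertices to move to.
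\end{abstract}

\section{Introduction}

The Rabin condition goes back to the theory of automata on infinite trees~\cite{Rab69,Rab72}. It consists of pairs $(L_i,R_i)$ of sets of states, and it accepts a play that, for some $i$, returns to $L_i$ forever and eventually stays out of $R_i$. Games with this condition underlie the automata-theoretic approach to synthesis~\cite{PR89}. Deciding their winner is NP-complete~\cite{EJ99}, so it is natural to ask how their complexity grows with the number $n$ of states.

The answer depends on the kind of arena. In an \emph{action arena}, both players choose an action at every state. Di Stasio and Vardi~\cite{DV26} extracted a solver for such arenas from Rabin's work. They proved that with memoization it runs in time $2^{O(n)}\cdot\mathit{poly}(n,M,k)$, where $M$ is the size of the game and $k$ is the number of pairs. A \emph{game graph} is the special case in which each state belongs to one player. There, the dynamic program of Liang, Khoussainov, and Xiao~\cite{LKX25} solves all $2^n$ subgames.

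The purpose of this paper is to lower both exponential terms. Our first result concerns action arenas. A subproblem of Rabin's recursion has a set of unsafe states and a set of target states, and there are $3^n$ such pairs of disjoint sets. We show that one table entry for each unsafe set answers all the subproblems that are needed. This gives time $O(2^n(n^3M+kn^2))$ (Theorem~\ref{thm:action}). The algorithm reads the condition only by asking for the union of those $L_i$ whose $R_i$ avoids a given set. Every deterministic algorithm of this kind needs $2^{n-o(n)}$ questions (Proposition~\ref{prop:lower}).

Our second and main result is that on game graphs an algorithm of the same kind runs in time $O((2-\varepsilon)^nk)$ (Theorem~\ref{thm:main}). There is no assumption on degrees, and the players need not alternate. The difficult subgames are those in which Player~1 has few vertices to move to. A minimal dominion of such a subgame consists of few paths, with strong restrictions on the edges between them. We prove that in every directed graph only an exponentially small fraction of the vertex sets have this form.

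Finally, we remove the factor $k$: for every $c<2$ there is $c'<2$ such that games on graphs with at most $c^n$ pairs can be solved in time $O(c'^{\,n})$ (Corollary~\ref{cor:pairs}). By determinacy, the bounds for graphs also hold for Streett games. Our $\varepsilon$ is extremely small, so the main theorem shows that $2^n$ can be beaten but does not give a practical solver.

\section{Related work}

One family of algorithms is designed for a small Rabin index $k$. On graphs with $m$ edges, Piterman and Pnueli~\cite{PP06} obtain time $O(mn^{k+1}kk!)$, and Majumdar, Sa\u{g}lam, and Thejaswini~\cite{MST24} obtain $\widetilde O(mn(k!)^{1+o(1)})$. Hausmann, Jurdzi\'nski, and Piterman~\cite{HJP26} extend the universal-tree method to Streett and Emerson--Lei games. These bounds are superexponential in $n$ already for $k=n$.

The closest works are \cite{DV26} and \cite{LKX25}. The latter gives time $O((kn+2^nm)n)$ and is stated for bipartite game graphs. It does not give base $2$ for action arenas, since turning an action arena into a graph adds a vertex for each state and each action of Player~0.

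Casares et al.~\cite{CPPST24} exclude time $2^{o(k\log k)}n^{O(1)}$ under the Exponential Time Hypothesis. Recent preprints report a refutation of that hypothesis; see \cite{ETH26} and the references there. We use neither the hypothesis nor its refutation. We know of no encoding of Rabin games by bounded-width formulas with $O(n)$ variables to which the new algorithms could be applied.

Several of our tools have earlier sources. Lemma~\ref{lem:avoid} adapts Rabin's state-avoidance argument, as presented in~\cite{DV26}. Searching for dominions is the method of Jurdzi\'nski, Paterson, and Zwick for parity games~\cite{JPZ08}. The ordering in Lemma~\ref{lem:shape} is a form of the Rabin measures of Klarlund and Kozen~\cite{KK91}. Lemma~\ref{lem:count} starts from the neighbourhood branching used to count induced paths, for example by Telle and Villanger~\cite{TV13}. The new difficulty is that we have linearly many paths in an unknown order. Lemma~\ref{lem:search} combines Yates's subset transform with a covering idea used for orthogonal vectors by Nederlof and W\k{e}grzycki~\cite{NW21}.

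\section{Preliminaries}

Logarithms are binary, and $O^*$ hides factors polynomial in $n$. We write $\ent$ for the binary entropy function. For $\theta\le1/2$, an $n$-element set has at most $2^{\ent(\theta)n}$ subsets of size at most $\theta n$. Tables indexed by sets are stored in tries, so a lookup takes time $O(n)$.

\subsection{Arenas and Games}

An \emph{arena} has a set $V$ of $n$ states. Each state has a nonempty list of \emph{moves}, and each move is a nonempty subset of $V$. In a round, Player~0 chooses a move of the current state, and Player~1 chooses the next state from that move. The \emph{successors} of a state are the elements of its moves. The size $M$ of the arena is the total size of all moves. We write $\Force(Z)$ for the set of states that have a move contained in $Z$.

An \emph{action arena}~\cite{DV26} is given by a transition function $\Delta:V\times\Sigma^0\times\Sigma^1\to V$. Its moves at $v$ are the sets $\Delta(v,a,\Sigma^1)$ for $a\in\Sigma^0$, and we take $M=n|\Sigma^0||\Sigma^1|$. A \emph{game graph} $G=(V_0,V_1,E)$ is a directed graph without sinks on $V=V_0\uplus V_1$. We write $E(Z)$ for the set of successors of vertices of $Z$. A vertex of $V_0$ has one singleton move for each successor. A vertex of $V_1$ has a single move, consisting of all its successors.

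For a \emph{Rabin condition} $(L_1,R_1),\dots,(L_k,R_k)$ with $k\ge1$, define
\[
\Good(S)=\bigcup\{L_i : R_i\cap S=\emptyset\}.
\]
Note that $S\subseteq S'$ implies $\Good(S')\subseteq\Good(S)$. A set $S$ is \emph{accepting} if it meets $\Good(S)$. A closed walk is accepting if its set of states is, and a play is accepting if its set of infinitely often visited states is. Player~0 wins the accepting plays. To \emph{solve} a game is to compute the set of states from which Player~0 has a winning strategy. Rabin games are determined, and Player~0 has a single positional strategy that wins from all these states~\cite{EJ99,Zie98}.

Our algorithms access the condition only by \emph{evaluating} $\Good$. For explicitly listed pairs, an evaluation takes time $O(kn)$.

\subsection{Reachability-Rabin Games}

Let $U$ and $F$ be disjoint sets of \emph{unsafe} and \emph{target} states. In the reachability-Rabin game, Player~0 wins a play that visits $F$ before any visit to $U$, and a play that avoids $U\cup F$ and is accepting. The winning region $W=\Win(U,F)$ satisfies $F\subseteq W\subseteq V\setminus U$. Acceptance ignores finite prefixes, so winning strategies can be concatenated, and a winning strategy stays in $W$ until $F$ is reached. This gives the following facts.
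\begin{itemize}
\item[(W1)] $\Win(U,F)$ is increasing in $F$ and decreasing in $U$.
\item[(W2)] $\Win(U,W)=W$.
\item[(W3)] $\Force(W)\setminus U\subseteq W\subseteq F\cup\Force(W)$.
\item[(W4)] If $U\subseteq U'$ and $U'\cap W=\emptyset$, then $\Win(U',F)=W$.
\end{itemize}
We write $\Safe(Z,F)$ for the largest $S\subseteq Z$ with $S\subseteq F\cup\Force(S)$. It is the winning region of a safety game and is computable in time $O(M)$.

\subsection{Subgames, Attractors, and Dominions}

A \emph{subgame} of a game graph is a set $S$ in which every vertex has a successor. We identify it with the game on the induced graph. The \emph{$p$-attractor} of $Z$ in $S$ is the set of vertices from which Player~$p$ can force a visit to $Z$ in this game. Its complement in $S$ is a subgame that Player~$p$ cannot leave within $S$.

A \emph{dominion} of $S$ is a nonempty subgame $D\subseteq S$ such that $E(D\cap V_1)\cap S\subseteq D$ and Player~0 wins the subgame $D$ from every vertex. A dominion of a dominion of $S$ is a dominion of $S$. The winning region of $S$ is a dominion unless it is empty. We use three standard facts~\cite{McN93,Zie98}.
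\begin{itemize}
\item[(A1)] If Player~$p$ wins from every vertex of $Z$, then Player~$p$ wins from the $p$-attractor of $Z$, and deleting this attractor changes the winner of no other vertex.
\item[(A2)] If a subgame $S$ is an accepting set, then Player~0 wins everywhere in $S$ iff Player~0 wins everywhere after deleting the $0$-attractor of $S\cap\Good(S)$.
\item[(A3)] McNaughton's algorithm (see \cite[Fig.~2 of the arXiv version]{LKX25}) solves a subgame $S$ with one test of whether $S$ is accepting, polynomial further work, and at most $|S|+1$ recursive calls. Each call is on $S$ minus a nonempty attractor in $S$.
\end{itemize}

\section{Solving Rabin Games by Induction on the Permitted Set}\label{sec:table}

In this section we index the subproblems of Rabin's recursion by a single set. For later use, we allow this set to range over only part of the arena. Fix a \emph{gate set}, that is, a set $K\subseteq V$ with the following properties.
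\begin{itemize}
\item[(G1)] A state with a successor outside $K$ has exactly one move.
\item[(G2)] Every play that visits $K$ only finitely often is accepting.
\end{itemize}
The choice $K=V$ is always allowed, and it suffices for Theorem~\ref{thm:action}.

\subsection{The Closure of a Permitted Set}

A \emph{permitted set} is a subset $X\subseteq K$. The states of $K\setminus X$ are then unsafe. Put $V_X=V\setminus(K\setminus X)$, and for $F\subseteq V_X$ put $W_X(F)=\Win(K\setminus X,F)$.

Let $\Live(X,F)$ be the set of endpoints of paths $v_0\dots v_j$, $j\ge0$, with $v_0\in X\setminus F$ and $v_1,\dots,v_j\notin K\cup F$. For $K=V$ this is just $X\setminus F$. Define
\[
\Gamma_X(F)=F\cup\bigl(\Good(\Live(X,F))\cap V_X\bigr).
\]
Both $W_X$ and $\Gamma_X$ are monotone operators on the subsets of $V_X$, and both return a superset of their argument. The \emph{closure} $\Phi(X)$ is their least common fixed point.

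The closure may contain losing states, because $\Gamma_X$ adds a state without checking how the play continues from it. The next lemma shows that one safety check at the end repairs this.

\begin{lemma}\label{lem:sound}
Let $Y\subseteq K$ and $F\subseteq S\subseteq\Phi(Y)$. If $S\cap K=Y$ and $S\subseteq F\cup\Force(S)$, then $S\subseteq W_Y(F)$.
\end{lemma}

\begin{proof}
First, every successor $v'\in V_Y$ of a state $v\in S\setminus F$ lies in $S$. If $v'\in K$, then $v'\in Y\subseteq S$. Otherwise $v$ has only one move by (G1), and this move is contained in $S$.

Write $\emptyset=F_0\subseteq\dots\subseteq F_r=\Phi(Y)$, where each $F_{j+1}$ is $W_Y(F_j)$ or $\Gamma_Y(F_j)$. Put $T_j=F\cup F_j$. We prove $S\subseteq W_Y(T_j)$ by downward induction on $j$. The case $j=r$ is trivial, and the case $j=0$ is the claim.

If $F_{j+1}=W_Y(F_j)$, then $T_{j+1}\subseteq W_Y(T_j)$, and the step follows from (W1) and (W2).

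If $F_{j+1}=\Gamma_Y(F_j)$, Player~0 plays in phases, each starting in $S$. In a phase, Player~0 follows a winning strategy for the target $T_{j+1}$. By the first paragraph, the play stays in $S$ up to and including its first visit to $T_{j+1}$. If this visit is in $T_j$, Player~0 has won. Otherwise it is in $S\setminus F$, so Player~0 can choose a move contained in $S$ and start a new phase.

Consider a resulting play that never visits $T_j$. It stays in $S\subseteq V_Y$. If it has a last phase, it is accepting. If it visits $K$ finitely often, it is accepting by (G2). In the remaining case, it stays in $\Live(Y,F_j)$ from its first visit to $K$ onwards. It also visits $T_{j+1}\setminus T_j\subseteq\Good(\Live(Y,F_j))$ infinitely often, so it is again accepting.
\end{proof}

To recognize a fixed point of $W_X$, it suffices to look at smaller permitted sets.

\begin{lemma}\label{lem:avoid}
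Let $F\subseteq V_X$. Suppose that $\Gamma_X(F)=F$, that $\Force(F)\cap V_X\subseteq F$, and that $W_{X\setminus\{x\}}(F)=F$ for all $x\in X\setminus F$. Then $W_X(F)=F$.
\end{lemma}

\begin{proof}
Suppose that a strategy $\sigma$ witnesses $v\in W_X(F)\setminus F$. Call a finite path from $v$ \emph{open} if it is consistent with $\sigma$ and avoids $F$. Open paths stay in $V_X$. The last state of an open path is therefore outside $\Force(F)$, so the path has a proper open extension.

For every $x\in X\setminus F$, each open path extends to an open path ending in $x$. Otherwise the continuation of $\sigma$ would show that its last state is in $W_{X\setminus\{x\}}(F)=F$. By (G1), Player~1 alone controls the paths in the definition of $\Live$. Hence each open path extends to an open path ending in any prescribed state of $\Live(X,F)$.

By repeated extension we obtain a play consistent with $\sigma$ that stays in $V_X\setminus F$ and whose set $I$ of recurring states contains $\Live(X,F)$. As $\sigma$ wins, some state lies in $I\cap\Good(I)$. This state is in $\Good(\Live(X,F))\cap V_X\subseteq F$, a contradiction.
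\end{proof}

We next describe the targets that our algorithm will meet. Call $F\subseteq V_X$ \emph{anchored in $X$} if $F\subseteq\Phi(Y)$ for every $Y$ with $F\cap K\subseteq Y\subseteq X$. The empty set is always anchored. A set $F$ anchored in $X$ is anchored in $X\setminus\{x\}$ for every $x\notin F$.

\begin{lemma}\label{lem:anchor}
If $F$ is anchored in $X$, then so are $\Gamma_X(F)$, the set $F\cup(\Force(F)\cap V_X)$, and the set $W_{X\setminus\{x\}}(F)$ for every $x\in X\setminus F$.
\end{lemma}

\begin{proof}
Let $F'$ be one of these sets, and let $F'\cap K\subseteq Y\subseteq X$. Then $F'\subseteq V_Y$ and $F\subseteq\Phi(Y)$. In the first case, $\Live(Y,F)\subseteq\Live(X,F)$ gives $F'\subseteq\Gamma_Y(F)$. In the second, (W3) gives $F'\subseteq W_Y(F)$. In the third, (W4) and (W1) give $F'=W_{Y\setminus\{x\}}(F)\subseteq W_Y(F)$. In each case $F'\subseteq\Phi(Y)$.
\end{proof}

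\subsection{Pseudocode and Complexity Analysis}

Algorithm~\ref{alg:table} has two procedures. \textsc{Recover} obtains a winning region from stored closures, and \textsc{Fill} computes a new closure.

\begin{algorithm}[ht]
\caption{Using and computing closures}\label{alg:table}
\begin{algorithmic}[1]
\Function{Recover}{$X,F$}
  \State $Y\gets X$
  \Loop
    \State $S\gets\Safe(\Phi(Y),F)$ \Comment{$\Phi(Y)$ is read from the table}
    \If{$S\cap K=Y$} \Return $S$ \EndIf
    \State $Y\gets S\cap K$
  \EndLoop
\EndFunction
\Function{Fill}{$X$}
  \State $F\gets\emptyset$
  \Repeat
    \State $F\gets\Gamma_X(F)$
    \State $F\gets F\cup(\Force(F)\cap V_X)$
    \ForAll{$x\in X$}
      \If{$x\notin F$} $F\gets\textsc{Recover}(X\setminus\{x\},F)$ \EndIf
    \EndFor
  \Until{$F$ has not changed in this iteration}
  \State store $F$ as $\Phi(X)$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}[The Recovery Lemma]\label{lem:recover}
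If $F$ is anchored in $X$, then $\textsc{Recover}(X,F)$ returns $W_X(F)$ after at most $n+1$ iterations. Every value of $Y$ satisfies $F\cap K\subseteq Y\subseteq X$ and $W_Y(F)=W_X(F)$.
\end{lemma}

\begin{proof}
Since $S\subseteq\Phi(Y)\subseteq V_Y$, the set $Y$ shrinks in every iteration except the last. Put $W=W_X(F)$. We show that $W\cap K\subseteq Y$ is invariant. It holds initially. When it holds, anchoring gives $F\subseteq\Phi(Y)$, and (W4) and (W1) give
\[
W=W_Y(F)\subseteq W_Y(\Phi(Y))=\Phi(Y).
\]
By (W3), $W\subseteq S$, so the invariant is preserved. In the last iteration, Lemma~\ref{lem:sound} gives $S\subseteq W_Y(F)=W$.
\end{proof}

\begin{lemma}\label{lem:table}
Given a family $\mathcal X\subseteq2^K$ that is closed under subsets, one can compute $W_X(\emptyset)$ for all $X\in\mathcal X$ with $O(|\mathcal X|n^3M)$ steps and $O(|\mathcal X|n)$ evaluations of $\Good$.
\end{lemma}

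\begin{proof}
Run \textsc{Fill} on the members of $\mathcal X$ in order of size. A call $\textsc{Fill}(X)$ reads only closures of proper subsets of $X$. By Lemmas~\ref{lem:anchor} and~\ref{lem:recover}, its set $F$ only grows and stays anchored in $X$, so $F\subseteq\Phi(X)$. By Lemma~\ref{lem:avoid}, the final $F$ is a common fixed point of $W_X$ and $\Gamma_X$. Hence it equals $\Phi(X)$.

The call has at most $n+1$ iterations. Each evaluates $\Good$ once and makes at most $n$ calls to \textsc{Recover}, at cost $O(nM)$ each. Finally, $\textsc{Recover}(X,\emptyset)$ returns $W_X(\emptyset)$.
\end{proof}

Taking $K=V$ and $\mathcal X=2^V$, we obtain our first result.

\begin{theorem}\label{thm:action}
Rabin games with $n$ states, arena size $M$, and $k$ pairs can be solved in time $O(2^n(n^3M+kn^2))$. In particular, this holds for action arenas with arbitrary alphabets.
\end{theorem}

For action arenas, no smaller base is possible with this kind of access to the condition.

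\begin{proposition}\label{prop:lower}
For infinitely many $n$ there is an action arena with $n$ states and $|\Sigma^0|,|\Sigma^1|\le n$ on which every deterministic solver that accesses the Rabin condition only through $\Good$ needs $2^{n-o(n)}$ evaluations in the worst case. Here the number of pairs is unrestricted.
\end{proposition}

\begin{proof}
Let $b$ be even and $g=2^b$. The states are $t,w_1,\dots,w_g$ and the elements of $P=P_1\uplus\dots\uplus P_g$, where $|P_i|=b$. The moves of $w_i$ are the subsets of $P_i$ of size $b/2$. Every other state has the single move $\{t,w_1,\dots,w_g\}$. A positional strategy is thus a set $Z\subseteq P$ containing half of each $P_i$. There are $\binom b{b/2}^g=2^{n-o(n)}$ such sets.

Let $\rho$ consist of $(\{w_1,\dots,w_g\},\{t\})$ and the pairs $(\{t\},P\setminus Z')$ for all $Z'\subseteq P$ with $|Z'|<|P|/2$. Player~1 defeats each $Z$ by visiting $t$ and all of $Z$ infinitely often, so Player~0 loses. If the pair $(\{t\},P\setminus Z)$ is added, then $Z$ wins. This addition changes $\Good(S)$ only if $S\cap P=Z$. On $\rho$, a correct solver must therefore make a separate evaluation for every $Z$.
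\end{proof}

\section{Solving Rabin Games on Graphs by Enumerating Dominions}

From now on the arena is a game graph. We show that minimal dominions are rare when Player~1 has few successors, and that they can be searched quickly. We then reduce the general problem to this situation.

Consider an ordering $y_1,\dots,y_m$ of a set $Y$ of vertices in a directed graph. Call $y_j$ \emph{regular} if $j>1$ and $y_{j-1}$ is the one and only successor of $y_j$ among $y_1,\dots,y_{j-1}$. Otherwise call $y_j$ a \emph{break}. The set $Y$ is \emph{$b$-threaded} if it has an ordering with at most $b$ breaks.

\subsection{The Shape of Minimal Dominions}

\begin{lemma}\label{lem:shape}
Let $D$ be an inclusion-minimal dominion of a subgame of a game graph without self-loops, and let $t=|E(D\cap V_1)|$. Then $D$ is accepting and $(4t+2)$-threaded.
\end{lemma}

\begin{proof}
For a positional strategy $f$ on $D$, let $D_f$ be the graph on $D$ that keeps all edges of Player~1 and the edges $u\to f(u)$ of Player~0. The strategy wins everywhere iff all closed walks of $D_f$ are accepting. In that case $D_f$ is strongly connected, since a bottom strongly connected component is a dominion. Fix such an $f$. It follows that $D$ is accepting.

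\emph{Chains.} A \emph{link} is an edge $u\to w$ of $D_f$ such that $u\in V_0$ and $u$ is the only predecessor of $w$ in $D_f$. Put $T=E(D\cap V_1)\cap D$. Every vertex of $D\setminus T$ has a preimage under $f$, and there are at most $|D|$ preimages in total. So at most $t$ vertices of $D\setminus T$ have two or more, and at most $2t$ vertices of $D$ have no incoming link. The links thus partition $D$ into at most $2t$ paths, or else form one cycle through all of $D$. Call these paths, or this cycle, the \emph{chains}. A closed walk of $D_f$ that meets a chain contains all its vertices.

\emph{The ordering.} We order a set $Z$ recursively, starting with $Z=D$. List the strongly connected components of $D_f[Z]$ so that edges between components point to earlier components. A component $C$ with more than one vertex is accepting. Choose a \emph{pivot} $v\in C\cap\Good(C)$, write $C_v=C$, and list $v$ followed by the ordering of $C\setminus\{v\}$. The sets $C_v$ are intervals of the resulting order, and they are nested or disjoint. The order has the following property.
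\begin{quote}
($*$) For every edge $x\to y$ of $D_f$, either $y$ is earlier than $x$, or $x$ is a pivot and $y\in C_x$.
\end{quote}
To see this, consider the last call whose set contains both $x$ and $y$. Either they lie in different components, or one of them is the pivot of their component.

Two pivots $v,v'$ in one chain satisfy $v'\in C_v$ and $v\in C_{v'}$, and so are equal. Hence there are at most $2t+1$ pivots.

We may also arrange that $u$ directly follows $w$ whenever $u\to w$ is a link and $u$ is not a pivot. Consider the call in which $\{u\}$ is a component. Either $\{w\}$ is a component in the same call, or $w$ is the pivot whose removal created that call. As $w$ is the only successor of $u$ in $D_f$, we can list $u$ directly after it. Different links have different endpoints $w$, so these choices do not conflict.

\emph{Regularity.} Let $u\to w$ be such a link. Suppose that, in the game graph, $u$ has another successor $w'\in D$ that is earlier than $u$. Let $g$ agree with $f$ except that $g(u)=w'$. Property ($*$) also holds for $D_g$. Therefore the earliest vertex $v$ of a closed walk of $D_g$ is a pivot, and the walk stays in $C_v$. Since $v\in\Good(C_v)$, the walk is accepting. So $g$ wins everywhere, and $D_g$ is strongly connected. But $w$ has no predecessor in $D_g$, a contradiction.

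Thus $u$ is regular. Every break is a pivot or has no outgoing link, so there are at most $4t+2$ breaks.
\end{proof}

\subsection{Counting Threaded Sets}

If the order of its paths were known, a threaded set could be described cheaply: after each vertex, one chooses the next among those of its predecessors that have not been excluded. Specifying the order of linearly many paths, however, takes $\Theta(n\log n)$ bits. We instead let a sequence of yes/no tests discover the order, and we bound the entropy of the answers.

\begin{lemma}[The Thread-Counting Lemma]\label{lem:count}
Let $\delta=10^{-14}$ and $\alpha_0=10^{-5}$. A directed graph with $n$ vertices has at most $2^{(1-\alpha_0)n}$ sets that are $\delta n$-threaded. They can be listed in time $O^*(2^{(1-\alpha_0)n})$.
\end{lemma}

\begin{proof}
The listing bound follows from the counting bound. A prefix of an ordering has no more breaks than the ordering. So we can search the triples (set, last vertex, number of breaks), appending one vertex at a time.

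\medskip\noindent\emph{Step 1: Pieces.}
Put $\ell=10^7$. For each $\delta n$-threaded set $Y$, fix a witnessing ordering and cut it before every break. Cut each resulting segment into \emph{pieces} of $\ell+1$ consecutive vertices, leaving over at most $\ell$ vertices. The first vertex of a piece is its \emph{origin}; its other vertices are regular. There are at most $10^{-7}n$ origins and at most $10^{-7}n$ leftover vertices.

Fix the set of origins and the set of leftover vertices. Let $\mathcal Y$ be the family of sets $Y$ that give these two sets, let $p$ be the number of origins, and let $V'$ be the set of vertices that are neither origins nor left over. We will prove
\begin{equation}\label{eq:goal}
\log|\mathcal Y|\le n+5p-n/21600.
\end{equation}
This suffices, because $2\ent(10^{-7})+5\cdot10^{-7}-1/21600<-\alpha_0$. If $p\ell<0.4n$, then $\log|\mathcal Y|\le\ent(0.4)n<0.98n$. So assume $p\ell\ge0.4n$.

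\medskip\noindent\emph{Step 2: The tests.}
Let $P(y)$ be the set of predecessors of $y$ in $V'$. A \emph{route} is a sequence $\pi=(y_0,\dots,y_\ell)$ in which $y_0$ is an origin and
\[
y_i\in Q_i:=P(y_{i-1})\setminus\bigl(P(y_0)\cup\dots\cup P(y_{i-2})\bigr)\qquad(1\le i\le\ell).
\]
The sets $Q_i$ are disjoint, and $Q_i$ depends only on $y_0,\dots,y_{i-1}$. Every piece is a route.

The following process identifies an unknown $Y\in\mathcal Y$. It maintains a set $U$, initially $V'$. A \emph{candidate} $c=(\pi,B)$ is \emph{available} if $\pi$ is a route with $y_1,\dots,y_\ell\in U$ and $B=U\cap(Q_1\cup\dots\cup Q_\ell)$. It is \emph{true} if $\pi$ is a piece of $Y$ and $B\cap Y=\{y_1,\dots,y_\ell\}$. At each step we test whether the first untested available candidate, in a fixed order, is true. If it is, we \emph{accept} it and delete $B$ from $U$. The process stops when no untested candidate is available.

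Each piece is accepted exactly once. Indeed, $U\cap Y$ always consists of the non-origin vertices of the pieces not yet accepted. The earliest of these pieces gives an available candidate. This candidate is true, because the non-origin vertices of later pieces have no successor in that piece. So it has not been tested before, and the process continues. In particular, the answers determine $Y$.

The \emph{blocks} of a candidate are the sets $B_i=B\cap Q_i$. For $1\le i<\ell$, call $y_i$ a \emph{fork} of the candidate if $|B_i|\ge2$ and $|B_{i+1}|\ge2$. A fork of a tested candidate is a \emph{collision} if it is also a fork of some candidate accepted during the run. Let $\phi(c)$ and $\kappa(c)$ be the numbers of forks and collisions of $c$. Note that $\kappa(c)$ depends on the whole run.

\medskip\noindent\emph{Step 3: Two Kraft inequalities.}
We claim that in every run, summing over the tested candidates $c=(\pi,B)$ with a given origin,
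\begin{equation}\label{eq:kraft}
\sum_c2^{-|B|-\phi(c)}\le2(7/8)^{\ell/2}
\qquad\text{and}\qquad
\sum_c2^{-|B|+\kappa(c)/12}\le7.
\end{equation}

Fix the run. For $u\in V'$, let $\tau(u)$ be the number of the test at which $u$ is deleted, or $\infty$ if it never is. At test $j$ we have $U=\{u:\tau(u)\ge j\}$. List each $Q_i$ by nonincreasing $\tau$, breaking ties in a fixed way. For a tested candidate, $B_i$ is then an initial segment of this list and contains $y_i$.

Call the vertices of $B_i$ before $y_i$ \emph{skipped}, and those after it \emph{surplus}. Let $r_i\ge1$ be the position of $y_i$ in its list, let $s=r_1+\dots+r_\ell$, and let $x$ be the total number of surplus vertices. Then $|B|=s+x$. The origin and the numbers $r_i$ determine the route. Different tested candidates with the same route have nested sets $B$, and hence different values of $x$.

If $r_i,r_{i+1}\ge2$, then $y_i$ is a fork. Using this for odd $i$, the first sum in \eqref{eq:kraft} is at most
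\[
\sum_{x\ge0}2^{-x}\cdot\Bigl(\sum_{r,r'\ge1}2^{-r-r'}-\frac12\sum_{r,r'\ge2}2^{-r-r'}\Bigr)^{\ell/2}=2(7/8)^{\ell/2}.
\]

For the second sum, put $m_i=\min\{\tau(y_1),\dots,\tau(y_{i-1})\}$, with $m_1=\infty$. Call $u\in Q_i$ \emph{risky} if it is directly followed in the list by a vertex $u'$ with $\tau(u')\ge\min\{m_i,\tau(u)\}$. Let $z^+$ be the number of risky vertices among $y_1,\dots,y_\ell$, and $z^-$ the number of risky skipped vertices. If $y_i$ is risky, then the vertex after it is in $U$ whenever $y_1,\dots,y_i$ are, and so it is surplus. Hence $x\ge z^+$. We next show that
\begin{equation}\label{eq:charge}
\kappa(c)\le3x+2z^-.
\end{equation}

Let $y_i$ be a collision. In the accepted candidate of which $y_i$ is a fork, let $B^*$ be the block after the one containing $y_i$. Then $|B^*|\ge2$, $B^*\subseteq P(y_i)\setminus\{y_i\}$, and $\tau$ equals $\tau(y_i)$ on $B^*$. So $B^*\subseteq U$ when $c$ is tested, and $B^*\subseteq B_1\cup\dots\cup B_{i+1}$. Different collisions have disjoint sets $B^*$.

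If $B_i$, $B_{i+1}$, or $B^*$ contains a surplus vertex of $c$, charge the collision to that vertex. A surplus vertex receives at most three charges.

Otherwise $y_i$ is last in $B_i$, and it is directly preceded by a skipped vertex $v$. If $v$ is risky, charge $v$. If not, then $\tau(y_i)<\min\{m_i,\tau(v)\}$. Thus every non-surplus vertex of $B_1\cup\dots\cup B_i$ other than $y_i$ has $\tau$-value larger than $\tau(y_i)$, and so $B^*\subseteq B_{i+1}$. The second vertex of the list $Q_{i+1}$ therefore has $\tau$-value at least $\tau(y_i)\ge m_{i+1}$, which makes the first vertex risky. That first vertex is skipped, because $B_{i+1}$ has at least two vertices and no surplus, and we charge it. A skipped vertex receives at most two charges. This proves~\eqref{eq:charge}.

From \eqref{eq:charge} and $x\ge z^+$ we get
\[
2^{-|B|+\kappa(c)/12}\le2^{-x/4}\cdot2^{-s-z^+/2+z^-/6}.
\]
The last factor depends only on the route, and its sum over the routes with a given origin is at most $1$. To see this, generate a random route by scanning the lists in turn, and give up if a list is exhausted. Choose a non-risky vertex with probability $1/2$. Choose a risky vertex with probability $2^{-3/2}$, so that it is skipped with probability $1-2^{-3/2}>2^{-5/6}$. This is well defined because riskiness in $Q_i$ depends only on $\tau$ and $y_0,\dots,y_{i-1}$. Each route is generated with probability at least $2^{-s-z^+/2+z^-/6}$. Since $\sum_{x\ge0}2^{-x/4}<7$, the claim follows.

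\medskip\noindent\emph{Step 4: Collisions are frequent.}
Choose $Y\in\mathcal Y$ uniformly. Let $c_j=(\pi^{(j)},B^{(j)})$ be the $j$th tested candidate, $A_j\in\{0,1\}$ the answer, and $h_j=\Pr[A_j=1\mid A_1,\dots,A_{j-1}]$. After the process stops, put $A_j=h_j=0$. Both $c_j$ and $h_j$ are determined by the earlier answers. Hence
\begin{equation}\label{eq:means}
\Ex\sum_jh_j=p,\qquad \Ex\sum_jh_j|B^{(j)}|\le n,\qquad \Ex\sum_jh_j\phi(c_j)=\mu,
\end{equation}
where $\mu$ is the expected total number of forks of accepted candidates.

For a vertex $v$, let $I_j^v$ indicate that $v$ is a fork of $c_j$. Put $N_v=\sum_jI_j^vA_j\in\{0,1\}$ and $\Lambda_v=\sum_jI_j^vh_j$. Then $\Ex\Lambda_v=\Ex N_v$, and
\[
\Ex[\Lambda_vN_v]\ \ge\ \Ex\sum_{j\le j'}I_j^vh_jI_{j'}^vA_{j'}
\ =\ \Ex\sum_{j\le j'}I_j^vh_jI_{j'}^vh_{j'}
\ \ge\ \tfrac12\Ex[\Lambda_v^2]\ \ge\ \tfrac12(\Ex N_v)^2.
\]
We have $\kappa(c_j)=\sum_vI_j^vN_v$ and $\sum_v\Ex N_v=\mu$. Summing over $v$ and applying the Cauchy--Schwarz inequality gives
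\begin{equation}\label{eq:coll}
\Ex\sum_jh_j\kappa(c_j)\ge\frac{\mu^2}{2n}.
\end{equation}

\medskip\noindent\emph{Step 5: Entropy.}
The set $Y$ and the answers determine each other. By the chain rule,
\[
\log|\mathcal Y|=\Ex\sum_j\ent(h_j)\le\Ex\sum_jh_j\log(e/h_j),
\]
where terms with $h_j=0$ are omitted. Give the tests positive weights $w_j$, which may depend on the whole run, such that always $\sum_jw_j\le Cp$. Jensen's inequality, for the measure of total mass $p$ given by the $h_j$, yields $\Ex\sum_jh_j\log(w_j/h_j)\le p\log C$. Therefore
\[
\log|\mathcal Y|\le p\log(eC)+\Ex\sum_jh_j\log(1/w_j).
\]
Substitute the two weights from \eqref{eq:kraft}, and use \eqref{eq:means} and \eqref{eq:coll}:
\begin{align*}
\log|\mathcal Y|&\le n+\mu+p\log(2e)-\tfrac12p\ell\log\tfrac87\ \le\ n+5p+\mu-0.038n,\\
\log|\mathcal Y|&\le n+p\log(7e)-\frac{\mu^2}{24n}\ \le\ n+5p-\frac{\mu^2}{24n}.
\end{align*}
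The first bound gives \eqref{eq:goal} if $\mu\le n/30$, and the second gives it otherwise.
\end{proof}

\subsection{Searching for Dominions}

We will look for dominions in exponentially many subgames, so we cannot scan the list of threaded sets each time. For $T\subseteq V$, write $D\preceq_TS$ if $D\subseteq S$ and $(S\setminus D)\cap T=\emptyset$. This relation is transitive. If $D\preceq_TS$ and $D\subseteq Z\subseteq S$, then $D\preceq_TZ\preceq_TS$.

\begin{lemma}\label{lem:search}
For all $\alpha,\gamma\in(0,1)$ there is $\beta>0$ with the following property. A set $T\subseteq V$ and a family $\mathcal D$ of at most $2^{(1-\alpha)n}$ subsets of $V$ can be preprocessed in time $O^*(2^{(1-\beta)n})$. Afterwards, given $S$, one can find some $D\in\mathcal D$ with $D\preceq_TS$, or report that there is none, in time $O^*(2^{\gamma n})$.
\end{lemma}

\begin{proof}
Choose $\theta\in(0,1/2)$ with $\ent(\theta)\le\alpha/2$, and an integer $q\ge\max\{6,2/\alpha,1/\gamma\}$. Split $V$ into $q$ parts whose sizes differ by at most one.

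For each $D\in\mathcal D$, store in a table all $S$ with $D\preceq_TS$ and $|S\setminus D|\le\theta n$, together with $D$. This takes time $O^*(2^{(1-\alpha/2)n})$.

For each part $Q$, consider the intervals $\{C:A\subseteq C\subseteq A'\}$ with $A\subseteq A'\subseteq Q$ and $|A'\setminus A|\ge\theta|Q|$. There are at most $3^{|Q|}$ of them, and each contains at least $2^{\theta|Q|}$ subsets of $Q$. Repeatedly choose a subset that lies in the largest number of intervals not yet hit. By averaging, each choice hits at least a $2^{-(1-\theta)|Q|}$ fraction of them. We obtain a family $\mathcal C_Q$ of $O(n2^{(1-\theta)|Q|})$ sets that meets every interval, in time $O^*(12^{|Q|})=O^*(2^{0.6n})$.

A \emph{$Q$-hub} is a set $Z\subseteq V$ with $Z\cap Q\in\mathcal C_Q$. There are $O^*(2^{(1-\theta/q)n})$ hubs. We label each hub $Z$ with some $D\in\mathcal D$ such that $D\preceq_TZ$, if one exists. First, each $D$ labels the $Q$-hubs $Z$ with $D\preceq_TZ$ that agree with $D$ outside $Q$. This takes time $O^*(|\mathcal D|2^{n/q})=O^*(2^{(1-\alpha/2)n})$. Then, in order of size, each unlabelled $Q$-hub $Z$ inherits a label from some $Z\setminus\{v\}$ with $v\in Z\setminus(Q\cup T)$, if it can.

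Given $S$, we look it up in the table. For each part $Q$, we also inspect the $Q$-hubs $Z\preceq_TS$ that agree with $S$ outside $Q$. This takes time $O^*(2^{n/q})$, and every label found is a valid answer. Conversely, let $D\in\mathcal D$ satisfy $D\preceq_TS$. If $|S\setminus D|\le\theta n$, then $S$ is in the table. Otherwise some part has $|(S\setminus D)\cap Q|\ge\theta|Q|$. One of the inspected $Q$-hubs then lies between $D$ and $S$, and so it has a label.
\end{proof}

Keep $\delta$ and $\alpha_0$ from Lemma~\ref{lem:count}. Put $\gamma_0=\delta/20$, and let $\beta_0\le\alpha_0/2$ be a positive constant given by Lemma~\ref{lem:search} for $\alpha_0$ and $\gamma_0$. The \emph{type} of a set $S$ is $E(S\cap V_1)$, computed in the whole graph. Call $S$ \emph{narrow} if its type has at most $\delta n/5$ elements. Subsets of narrow sets are narrow.

\begin{lemma}\label{lem:narrow}
Let $G$ have $n\ge10/\delta$ vertices and no self-loops, and let $\mathcal T$ be a given family that contains the type of every set. After preprocessing in $O^*(|\mathcal T|2^{(1-\beta_0)n})$ steps and evaluations of $\Good$, any narrow subgame can be solved in time $O^*(|\mathcal T|2^{\gamma_0n})$.
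\end{lemma}

\begin{proof}
Let $\mathcal W_j$ be the family of subgames of size at most $j$ that are narrow, accepting, $\delta n$-threaded, and won everywhere by Player~0. Suppose that $\mathcal W_j$ is known. For each $T\in\mathcal T$, apply Lemma~\ref{lem:search} to $T$ and the members of $\mathcal W_j$ of type $T$.

We can then solve any narrow subgame $S$ of size at most $j$. Query all the structures with $S$. An answer $D$ satisfies $E(D\cap V_1)\cap S\subseteq D$, so it is a dominion of $S$. Conversely, if Player~0 wins somewhere in $S$, then $S$ has a minimal dominion. This dominion belongs to $\mathcal W_j$ by Lemma~\ref{lem:shape}, since $4\delta n/5+2\le\delta n$. So some query has an answer. By (A1), it suffices to delete the $0$-attractor of an answer and repeat until there is none. This takes at most $n+1$ rounds.

Start with $\mathcal W_0=\emptyset$. To compute $\mathcal W_{j+1}$, go through the $\delta n$-threaded sets of size $j+1$ that are narrow accepting subgames. By (A2), each of them is decided by solving one narrow subgame of size at most $j$. By Lemma~\ref{lem:count}, these tests cost $O^*(|\mathcal T|2^{(1-\alpha_0+\gamma_0)n})$ in total. The structures are rebuilt for each $j$, at total cost $O^*(|\mathcal T|2^{(1-\beta_0)n})$. We keep those for $\mathcal W_n$.
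\end{proof}

\subsection{The Algorithm and Complexity Analysis}

We can now treat arbitrary game graphs.

\begin{theorem}\label{thm:main}
There is an absolute constant $\varepsilon>0$ such that Rabin games on game graphs with $n$ vertices can be solved deterministically with $O^*(2^{(1-\varepsilon)n})$ steps and evaluations of $\Good$. With $k$ explicitly listed pairs, the time is $O((2-\varepsilon)^nk)$.
\end{theorem}

\begin{proof}
The second statement follows from the first, since $2^{1-\varepsilon}<2-\varepsilon$ for $0<\varepsilon<1$.

\medskip\noindent\emph{Normalization.}
We first remove self-loops one at a time. Suppose that $v$ has a loop. If it is the only edge of $v$, or if the owner of $v$ wins the play $v^\omega$, then the winner of $v^\omega$ wins from $v$, and we apply (A1). Otherwise we delete the loop. This changes no winner, since staying at $v$ forever loses for its owner, and finite stays do not affect acceptance.

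Next we ensure that every closed walk inside $V_1$ is accepting. A closed walk that violates this can be found by the usual refinement of components~\cite{EL87}. Take a nontrivial strongly connected component $C$ of the graph induced by $V_1$. If $C$ is not accepting, a closed walk through all of $C$ will do. Otherwise no non-accepting subset of $C$ meets $\Good(C)$, and we recurse on $C\setminus\Good(C)$. Player~1 wins from any walk found, so we apply (A1) and repeat.

All this needs polynomially many steps and evaluations. Let $n$ now be the number of remaining vertices. By Lemma~\ref{lem:table}, we may assume $n\ge10/\delta$. Put $\eta=\min\{\beta_0/12,\delta/240\}$.

A \emph{junction} is a triple $(u,w,b)$ with $u\in V_0$, $w\in V_1$, and edges $u\to b$ and $w\to b$. Its three vertices are distinct. Greedily choose a maximal family of disjoint junctions, and let $J$ be the set of their vertices. Put $N=E(V_1\setminus J)\setminus J$. By maximality, every vertex of $V_0$ with a successor in $N$ lies in $J$.

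\medskip\noindent\emph{Case 1: $|J|\ge\eta n$.}
Run the algorithm of (A3) with memoization. For every junction $(u,w,b)$, each subgame visited that contains $u$ and $w$ also contains $b$. This holds for $V$. It is preserved when an attractor is deleted, because a $0$-attractor containing $b$ contains $u$, and a $1$-attractor containing $b$ contains $w$. One of the eight patterns is thus excluded on each chosen junction. At most $2^n(7/8)^{\eta n/3}$ subgames are visited.

\medskip\noindent\emph{Case 2: $|J|<\eta n$ and $|N|\ge4\eta n$.}
For every vertex $v$, add a copy $v'$ whose only successor is $v$ and which occurs in no pair. Redirect each edge $u\to v$ with $u\in V_0$ to $v'$. The winners of the original vertices do not change. The set $K$ of copies is a gate set: (G1) holds by construction, and (G2) by normalization.

Let $\mathcal X$ consist of the subsets of $K$ that contain at most $|N|/4$ copies of vertices of $N$. This family is closed under subsets, and
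\[
|\mathcal X|\le2^{n-|N|+\ent(1/4)|N|}\le2^{(1-0.7\eta)n}.
\]
A positional strategy uses at most $|J|\le|N|/4$ copies of vertices of $N$. Hence the winning region of the original game is $\bigcup_{X\in\mathcal X}W_X(\emptyset)\cap V$. Lemma~\ref{lem:table} computes it at cost $O^*(|\mathcal X|)$.

\medskip\noindent\emph{Case 3: $|J|<\eta n$ and $|N|<4\eta n$.}
Every type belongs to the family
\[
\mathcal T=\{E(J')\cup Z : J'\subseteq J\cap V_1,\ Z\subseteq J\cup N\},
\]
which has at most $2^{6\eta n}$ members. Perform the preprocessing of Lemma~\ref{lem:narrow}, at cost $O^*(2^{(1-\beta_0/2)n})$. Call a set \emph{wide} if it contains some $T\in\mathcal T$ with $|T|>\delta n/5$. There are at most $2^{(1-\delta/5+6\eta)n}$ wide sets, and they can be listed within a polynomial factor of this bound.

We use Section~\ref{sec:table} with $K=V$, and store closures only for wide sets. This is possible because, when $Y$ is not wide, $W_Y(F)$ can be computed directly for every $F\subseteq Y$, as follows.

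Put $S=\Safe(Y,F)$. Let $F'$ be the least superset of $F$ with $\Force(F')\cap S\subseteq F'$, and put $S'=S\setminus F'$. By (W1)--(W4), $W_Y(F)=W_S(F')$. A vertex of $S'\cap V_0$ has a successor in $S$ and none in $F'$. A vertex of $S'\cap V_1$ has all its successors in $S$, but not all in $F'$. Thus $S'$ is a subgame, and a player who leaves it loses at once in the game defining $W_S(F')$. Hence $W_Y(F)$ is the union of $F'$ and the winning region of $S'$. The type of $S'$ is contained in $Y$, which is not wide. So $S'$ is narrow, and Lemma~\ref{lem:narrow} solves it.

Modify \textsc{Recover} so that, as soon as its current set $Y$ is not wide, it returns $W_Y(F)$ computed in this way. By Lemma~\ref{lem:recover}, its result is unchanged. Run \textsc{Fill} on the wide sets in order of size. As in Lemma~\ref{lem:table}, this computes their closures. Finally, return $\textsc{Recover}(V,\emptyset)$.

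Each wide set causes $O(n^2)$ calls to \textsc{Recover}, and each call solves at most one narrow subgame. The cost of this phase is
\[
O^*\bigl(2^{(1-\delta/5+6\eta)n}\cdot2^{(6\eta+\gamma_0)n}\bigr)=O^*\bigl(2^{(1-\delta/10)n}\bigr).
\]

Since $\frac13\log\frac87>\frac1{20}$, the bound holds in all three cases with $\varepsilon=\eta/20$.
\end{proof}

The search structure also removes the factor $k$.

\begin{corollary}\label{cor:pairs}
For every $c\in(1,2)$ there is $c'<2$ such that Rabin games on game graphs with $n$ vertices and at most $c^n$ explicitly listed pairs can be solved deterministically in time $O(c'^{\,n})$.
\end{corollary}

\begin{proof}
For each vertex $v$, apply Lemma~\ref{lem:search} to the family $\{R_i:v\in L_i\}$, with $T=\emptyset$, $\alpha=1-\log c$, and $\gamma=\varepsilon/2$. We have $v\in\Good(S)$ iff a member of this family is contained in $V\setminus S$. So an evaluation takes time $O^*(2^{\varepsilon n/2})$. By Theorem~\ref{thm:main}, the total time is $O^*(c^n+2^{(1-\beta)n}+2^{(1-\varepsilon/2)n})$.
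\end{proof}

Table~\ref{tab:comparison} places these bounds next to the earlier ones.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
\textbf{Algorithm} & \textbf{Arenas} & \textbf{Time}\\
\hline
Di Stasio--Vardi \cite{DV26} & action arenas & $2^{O(n)}\cdot\mathit{poly}(n,M,k)$\\
Theorem~\ref{thm:action} & action arenas & $O(2^n(n^3M+kn^2))$\\
\hline
Majumdar et al.\ \cite{MST24} & game graphs & $\widetilde O(mn(k!)^{1+o(1)})$\\
Liang et al.\ \cite{LKX25} & bipartite game graphs & $O((kn+2^nm)n)$\\
Theorem~\ref{thm:main} & game graphs & $O((2-\varepsilon)^nk)$\\
Corollary~\ref{cor:pairs} & game graphs, $k\le c^n$, $c<2$ & $O(c'^{\,n})$ with $c'<2$\\
\hline
\end{tabular}
\caption{Bounds for $n$ states, $m$ edges, arena size $M$, and $k$ pairs.}
\label{tab:comparison}
\end{table}

\section{Conclusions}

We have shown that Rabin's recursion needs only one table entry for each set of states, which gives base $2$ for arbitrary action alphabets. On game graphs, the scarcity of minimal dominions in narrow subgames brings the base below $2$. For deterministic algorithms that access the condition through $\Good$, the two kinds of arena therefore have provably different complexity.

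The best base for game graphs remains open. Our constant suffers mainly from the small $\delta$ in the Thread-Counting Lemma, and a sharper count would be the first step towards a useful bound. It also remains open whether a polynomial number of explicitly listed pairs allows a base below $2$ on action arenas.

\begin{thebibliography}{99}
\small
\bibitem{CPPST24} A. Casares, M. Pilipczuk, M. Pilipczuk, U. S. Souza, and K. S. Thejaswini. Simple and tight complexity lower bounds for solving Rabin games. \emph{SOSA}, 2024. arXiv:2310.20433.
\bibitem{DV26} A. Di Stasio and M. Y. Vardi. Rabin games revisited. arXiv:2610.15495, 2026.
\bibitem{EJ99} E. A. Emerson and C. S. Jutla. The complexity of tree automata and logics of programs. \emph{SIAM J. Comput.} 29(1):132--158, 1999.
\bibitem{EL87} E. A. Emerson and C.-L. Lei. Modalities for model checking: branching time logic strikes back. \emph{Sci. Comput. Program.} 8(3):275--306, 1987.
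\bibitem{HJP26} D. Hausmann, M. Jurdzi\'nski, and N. Piterman. Solving Streett and Emerson-Lei games with universal trees. arXiv:2608.16500, 2026.
\bibitem{JPZ08} M. Jurdzi\'nski, M. Paterson, and U. Zwick. A deterministic subexponential algorithm for solving parity games. \emph{SIAM J. Comput.} 38(4):1519--1532, 2008.
\bibitem{KK91} N. Klarlund and D. Kozen. Rabin measures and their applications to fairness and automata theory. \emph{LICS}, 1991.
\bibitem{LKX25} Z. Liang, B. Khoussainov, and M. Xiao. Deciding regular games: a playground for exponential time algorithms. \emph{MFCS}, LIPIcs 345, article 66, 2025. arXiv:2405.07188.
\bibitem{MST24} R. Majumdar, I. Sa\u{g}lam, and K. S. Thejaswini. Rabin games and colourful universal trees. \emph{TACAS}, 2024. arXiv:2401.07548.
\bibitem{McN93} R. McNaughton. Infinite games played on finite graphs. \emph{Ann. Pure Appl. Logic} 65(2):149--184, 1993.
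\bibitem{NW21} J. Nederlof and K. W\k{e}grzycki. Improving Schroeppel and Shamir's algorithm for subset sum via orthogonal vectors. \emph{STOC}, 2021.
\bibitem{PP06} N. Piterman and A. Pnueli. Faster solutions of Rabin and Streett games. \emph{LICS}, 2006.
\bibitem{PR89} A. Pnueli and R. Rosner. On the synthesis of a reactive module. \emph{POPL}, 1989.
\bibitem{Rab69} M. O. Rabin. Decidability of second-order theories and automata on infinite trees. \emph{Trans. Amer. Math. Soc.} 141:1--35, 1969.
\bibitem{Rab72} M. O. Rabin. \emph{Automata on Infinite Objects and Church's Problem}. American Mathematical Society, 1972.
\bibitem{TV13} J. A. Telle and Y. Villanger. Connecting terminals and 2-disjoint connected subgraphs. \emph{WG}, 2013.
\bibitem{Zie98} W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. \emph{Theoret. Comput. Sci.} 200:135--183, 1998.
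\bibitem{ETH26} \emph{A refutation of \#ETH via Ring CSPs, and its algorithmic consequences}. Preprint, arXiv:2612.34699, 2026.
\end{thebibliography}

\end{document}
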